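# A Short Proof of Lipschitz Stability for Parametric Quadratic Problems with Polyhedral Feasible Set Mapping

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of a theorem of Klatte. A quadratic function with parametric linear part, not necessarily convex, is minimized over the values of a polyhedral multifunction. Let $D$ be a set of parameters for which minimizers exist, and suppose that the optimal value function is upper semicontinuous on $D$. Then the optimal set mapping is upper Lipschitz continuous on $D$ with a uniform constant. The optimal value function is uniformly calm on $D$ if $D$ is bounded, and Lipschitz on $D$ if $D$ is bounded and convex. The proof covers the minimizers by finitely many graph-convex polyhedral multifunctions, on each value of which the objective is constant. Its only tool is Hoffman's estimate, which we also prove.

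**Keywords** Polyhedral multifunction · Nonconvex quadratic program · Upper Lipschitz continuity · Calmness · Hoffman's estimate

## 1 Introduction

We consider the family of problems

$$P(p,q):\qquad \min_x\ f(x,p):=x^{\mathsf T}Cx+p^{\mathsf T}x\quad\text{s.t.}\quad x\in F(q), \tag{1.1}$$

with parameter $t=(p,q)\in\mathbb R^n\times\mathbb R^m$. The matrix $C\in\mathbb R^{n\times n}$ is symmetric. The multifunction $F:\mathbb R^m\rightrightarrows\mathbb R^n$ is *polyhedral*, that is, its graph is a finite union of convex polyhedra. The *optimal value function* and the *optimal set mapping* are

$$\varphi(t):=\inf\{f(x,p)\mid x\in F(q)\},\qquad \Psi(t):=\{x\in F(q)\mid f(x,p)=\varphi(t)\}. \tag{1.2}$$

The Lipschitz theory of such problems rests on the estimate of (Hoffman 1952). It implies that a multifunction whose graph is one convex polyhedron is Lipschitz on its domain, see also (Walkup and Wets 1969). For finite unions, upper Lipschitz continuity was obtained in (Robinson 1981). This settles convex quadratic programs, where $\Psi$ is itself polyhedral. Nonconvex quadratic programs, where it need not be, were treated in (Klatte 1985).

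The general model (1.1) is the subject of (Klatte 2025, Thm. 3.3). If $\varphi$ is upper semicontinuous on a set $D\subset\operatorname{dom}\Psi$, then $\Psi$ is upper Lipschitz continuous on $D$ with a uniform constant. Moreover, $\varphi$ is uniformly calm on $D$ for bounded $D$, and Lipschitz on $D$ for bounded convex $D$.

Klatte's proof, the only one we know of, has three stages. It first treats positive semidefinite $C$. It then applies that case to an auxiliary program over the Karush–Kuhn–Tucker (KKT) set, which yields the result for indefinite $C$ and graph-convex $F$. Finally it passes to unions. Along the way it quotes Robinson's results on polyhedral multifunctions and their value functions, the closedness of the solvability set of a quadratic program (derived from Eaves 1971), and the continuity of the optimal value on that set.

Our aim is to prove the full theorem in one stage, with none of these results and without multipliers. We split the problem by active constraints into finitely many *branches*. Each branch is a Lipschitz multifunction, and each of its values contains either only minimizers or none. Upper semicontinuity of $\varphi$ ensures that a branch which is optimal arbitrarily near a parameter is optimal at that parameter. The theorem follows directly.

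The ingredients have precedents. The constancy of a quadratic function on the polyhedral pieces of its stationary set appears in (Luo and Tseng 1992), in work on error bounds and linear convergence. Parametric versions are used for attainment of infima in (Lee et al. 2026, Claims 3.1, 3.2) and for a polynomial-time algorithm in (Del Pia 2026, Prop. 9, Lemma 10). Our branches are essentially Del Pia's stationary sets intersected with the feasible set. Discarding the pieces that are irrelevant at the reference parameter is the device of (Robinson 1981, Prop. 1) and (Klatte 2025, Prop. 3.1). Our contribution is to apply this device to the branches instead of the convex components of $F$, which makes the intermediate theorems and the quoted theory unnecessary.

Section 2 fixes the terminology and proves Hoffman's estimate. Section 3 proves the theorem. Section 4 records some consequences and an example, none of which is needed for the proof.

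## 2 Terminology and preliminaries

Norms are Euclidean, and $\mathbb B$ is the closed unit ball. For a vector $v$, we write $v_+$ for its componentwise positive part. A subscript $I$ on a matrix or vector selects the rows with indices in $I$. The domain of a multifunction $\Gamma$ is $\operatorname{dom}\Gamma=\{t\mid\Gamma(t)\neq\emptyset\}$.

Let $\bar t\in D\subset\operatorname{dom}\Psi$, so that $\varphi$ is finite on $D$. We use the following properties *at $\bar t$ relative to $D$*.

- $\varphi$ is *upper semicontinuous* if $\limsup_k\varphi(t^k)\le\varphi(\bar t)$ whenever $t^k\in D$ and $t^k\to\bar t$.
- $\Psi$ is *upper Lipschitz continuous with constant $L$* if $\Psi(t)\subset\Psi(\bar t)+L\|t-\bar t\|\mathbb B$ for all $t\in D$ near $\bar t$.
- $\varphi$ is *calm with constant $\rho$* if $|\varphi(t)-\varphi(\bar t)|\le\rho\|t-\bar t\|$ for all $t\in D$ near $\bar t$.

A property holds *on $D$* if it holds at every $\bar t\in D$ relative to $D$. A constant is *uniform* if it does not depend on $\bar t$. The neighborhood may depend on $\bar t$.

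The following lemma is classical, and the argument is in essence Hoffman's.

**Lemma 2.1.** (Hoffman 1952, Walkup and Wets 1969) *If the graph of $S:\mathbb R^s\rightrightarrows\mathbb R^n$ is a convex polyhedron, then there is $L\ge0$ such that*

$$S(t)\subset S(t')+L\|t-t'\|\mathbb B\qquad\text{for all }t,t'\in\operatorname{dom}S. \tag{2.1}$$

*Proof.* Write $S(t)=\{x\mid Mx\le h+Ht\}$. For each set $I$ of row indices, consider the closed cone

$$K_I:=\{d\mid d^{\mathsf T}w\le0\text{ for all }w\text{ with }M_Iw\le0\},$$

where $K_\emptyset=\{0\}$. If $d\in K_I$ and $M_Id\le0$, then the choice $w=d$ gives $d=0$. So the continuous function $\|(M_Id)_+\|$ is positive on the compact set of unit vectors of $K_I$. By homogeneity, and since there are finitely many $I$, some $c>0$ satisfies

$$\|d\|\le c\,\|(M_Id)_+\|\qquad\text{for all }I\text{ and all }d\in K_I .$$

Let $x\in S(t)$, let $y$ be the point of $S(t')$ nearest to $x$, and let $I$ index the inequalities of $S(t')$ that are active at $y$. If $M_Iw\le0$, then $y+\varepsilon w\in S(t')$ for small $\varepsilon>0$, so the choice of $y$ forces $(x-y)^{\mathsf T}w\le0$. Thus $x-y\in K_I$. Since $M_I(x-y)\le H_I(t-t')$, we obtain $\|x-y\|\le c\|H\|\,\|t-t'\|$. $\square$

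## 3 Upper Lipschitz stability

Throughout this section we consider the model (1.1), and we fix a representation

$$\operatorname{gph}F=\bigcup_{j=1}^N G_j,\qquad G_j=\{(q,x)\mid A^jx+B^jq\le b^j\}.$$

For each $j$ and each set $J$ of row indices of $A^j$, define

$$S_{j,J}(t):=\bigl\{x\ \big|\ (q,x)\in G_j,\ \ A^j_Jx+B^j_Jq=b^j_J,\ \ 2Cx+p\perp\ker A^j_J\bigr\}, \tag{3.1}$$

where $\ker A^j_\emptyset=\mathbb R^n$. The finitely many multifunctions $S_{j,J}$ with nonempty graph are called the *branches*. Their values consist of feasible points.

Testing against a basis of $\ker A^j_J$ turns the last condition in (3.1) into finitely many linear equations in $(x,p)$. Hence the graph of each branch is a convex polyhedron. By Lemma 2.1, we can fix one constant $L$ such that (2.1) holds for all branches.

Choose a point $(t_S,x_S)$ in the graph of each branch $S$. By (2.1), every nonempty $S(t)$ contains a point within distance $L\|t-t_S\|$ of $x_S$. So there is a constant $\kappa$ such that, for all branches $S$,

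$$\text{every nonempty }S(t)\text{ contains a point of norm at most }\kappa(1+\|t\|). \tag{3.2}$$

We call a branch $S$ *optimal at $t$* if $\emptyset\ne S(t)\subset\Psi(t)$.

**Proposition 3.1.** *Let $x\in\Psi(t)$. Then $x\in S(t)$ for some branch $S$, and every such branch is optimal at $t$.*

*Proof.* Choose $j$ with $(q,x)\in G_j$, and let $J$ index the inequalities of $G_j$ that are active at $(q,x)$. For $w\in\ker A^j_J$, the points $x\pm\varepsilon w$ are feasible for small $\varepsilon>0$. Minimality of $x$ gives $(2Cx+p)^{\mathsf T}w=0$. Hence $x\in S_{j,J}(t)$.

Now let $S_{j,J}$ be any branch with $x\in S_{j,J}(t)$, and let $y\in S_{j,J}(t)$. Then $y-x\in\ker A^j_J$, and the symmetry of $C$ gives

$$f(y,p)-f(x,p)=\tfrac12\,(y-x)^{\mathsf T}\bigl[(2Cy+p)+(2Cx+p)\bigr]=0 .$$

Since $y$ is feasible, $y\in\Psi(t)$. $\square$

The semicontinuity assumption enters only through the next statement.

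**Proposition 3.2.** *Let $\bar t\in D\subset\operatorname{dom}\Psi$, and let $\varphi$ be upper semicontinuous at $\bar t$ relative to $D$. Then $\bar t$ has a neighborhood $U$ such that every branch that is optimal at some point of $D\cap U$ is optimal at $\bar t$.*

*Proof.* As there are finitely many branches, it suffices to show that a branch $S$ which is optimal at points $t^k\in D$ with $t^k\to\bar t$ is optimal at $\bar t=(\bar p,\bar q)$. By (3.2), there is a bounded sequence of points $x^k\in S(t^k)\subset\Psi(t^k)$. Passing to a subsequence, let $x^k\to\bar x$. The graph of $S$ is closed, so $\bar x\in S(\bar t)\subset F(\bar q)$. Moreover,

$$f(\bar x,\bar p)=\lim_k f(x^k,p^k)=\lim_k\varphi(t^k)\le\varphi(\bar t).$$

Thus $\bar x\in\Psi(\bar t)$, and $S$ is optimal at $\bar t$ by Proposition 3.1. $\square$

We can now prove the main theorem. The constant $L$ is the one fixed above, so it does not depend on $D$.

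**Theorem 3.1.** (Klatte 2025, Thm. 3.3) *In the model (1.1), let $C$ be symmetric and $F$ polyhedral. Let $\emptyset\ne D\subset\operatorname{dom}\Psi$, and let $\varphi$ be upper semicontinuous on $D$. Then:*

*(a) $\Psi$ is upper Lipschitz continuous on $D$ with the uniform constant $L$.*

*(b) If $D$ is bounded, then $\varphi$ is calm on $D$ with a uniform constant.*

*(c) If $D$ is bounded and convex, then $\varphi$ is Lipschitz on $D$.*

*Proof.* (a) Let $\bar t\in D$, take $U$ from Proposition 3.2, and let $t\in D\cap U$ and $x\in\Psi(t)$. By Proposition 3.1, $x\in S(t)$ for a branch $S$ that is optimal at $t$, and hence at $\bar t$. Therefore

$$x\in S(t)\subset S(\bar t)+L\|t-\bar t\|\mathbb B\subset\Psi(\bar t)+L\|t-\bar t\|\mathbb B .$$

(b) Let $\|t\|\le r$ on $D$. Let $\ell$ be a Lipschitz constant of the polynomial $f$ on the bounded set

$$\{(x,p)\mid \|x\|\le\kappa(1+r)+2Lr,\ \|p\|\le r\}.$$

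Take $\bar t$ and $t$ as in (a). Some branch is optimal at $t$, so (3.2) provides $x\in\Psi(t)$ with $\|x\|\le\kappa(1+r)$. By (a), there is $\bar x\in\Psi(\bar t)$ with $\|x-\bar x\|\le L\|t-\bar t\|\le2Lr$. Hence

$$|\varphi(t)-\varphi(\bar t)|=|f(x,p)-f(\bar x,\bar p)|\le\rho\,\|t-\bar t\|,\qquad \rho:=\ell(L+1).$$

(c) This is the standard argument along a segment. For $t,t'\in D$, put $g(\lambda):=\varphi(t+\lambda(t'-t))$ and $\gamma:=\rho\|t'-t\|$. By (b), $g$ is calm on $[0,1]$ with constant $\gamma$, and in particular continuous. So there is a largest $\lambda\in[0,1]$ with $|g(\lambda)-g(0)|\le\gamma\lambda$. If $\lambda<1$, calmness at $\lambda$ and the triangle inequality would give the same bound for slightly larger $\lambda$. Thus $\lambda=1$, that is, $|\varphi(t')-\varphi(t)|\le\rho\|t'-t\|$. $\square$

## 4 Consequences and special cases

The proof works at one parameter at a time. It also shows that the semicontinuity assumption is necessary.

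**Corollary 4.1.** *In the model (1.1), let $\bar t\in D\subset\operatorname{dom}\Psi$. The following properties at $\bar t$ relative to $D$ are equivalent:*

*(i) $\varphi$ is upper semicontinuous;*

*(ii) $\Psi$ is upper Lipschitz continuous;*

*(iii) $\varphi$ is calm.*

*Proof.* The proof of Theorem 3.1(a) uses upper semicontinuity only at $\bar t$, so (i) implies (ii). To pass from (ii) to (iii), apply the proof of Theorem 3.1(b) to $D\cap(\bar t+\mathbb B)$, with the constant from (ii) in place of $L$. Clearly (iii) implies (i). $\square$

The result on nonconvex quadratic programs, an intermediate stage in the earlier proof, is now a special case.

**Corollary 4.2.** (Klatte 1985; Klatte 2025, Thm. 3.2) *If $\operatorname{gph}F$ is a convex polyhedron, then conclusions (a)–(c) of Theorem 3.1 hold for every nonempty $D\subset\operatorname{dom}\Psi$.*

*Proof.* Let $t^k\to\bar t$ in $D$, and let $\bar x\in\Psi(\bar t)$. Lemma 2.1, applied to $F$, gives points $x^k\in F(q^k)$ with $x^k\to\bar x$. Hence $\limsup_k\varphi(t^k)\le\lim_kf(x^k,p^k)=\varphi(\bar t)$, and Theorem 3.1 applies. $\square$

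**Remark 4.1.** Our one tool, Lemma 2.1, is itself contained in the theorem. Take $C=0$ and $D=\{0\}\times\operatorname{dom}F$. Then $\varphi=0$ on $D$ and $\Psi(0,q)=F(q)$, so part (a) says that $F$ is upper Lipschitz continuous on its domain with a uniform constant $L$. This is Robinson's theorem.

Suppose also that $\operatorname{gph}F$ is convex. Let $x\in F(q)$, and let $y$ be the point of a nonempty $F(q')$ nearest to $x$. For $\lambda\in[0,1]$, the point $y+\lambda(x-y)$ lies in $F(q'+\lambda(q-q'))$ and has distance $\lambda\|x-y\|$ from $F(q')$. Taking $\lambda>0$ small gives $\|x-y\|\le L\|q-q'\|$, which is (2.1).

**Example 4.1.** The following problem from (Klatte 1985), see also (Klatte 2025, Example 4.2), shows why the argument is not affected when $\Psi$ fails to be polyhedral. For $p=0$ and $q_1\ge0\ge q_2$, minimize $x_1x_2$ subject to

$$-1\le x_1\le q_1,\qquad q_2\le x_2\le1 .$$

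The optimal value is $\min\{-1,q_1q_2\}$. Two of the branches have the values $\{(-1,1)\}$ and $\{(q_1,q_2)\}$. The first is optimal where $q_1q_2\ge-1$, and the second where $q_1q_2\le-1$. These regions are separated by a hyperbola, although the branches themselves are polyhedral. The proof needs only that the regions are closed relative to $D$.
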